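\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MF}{\mathcal{M}_{\mathcal{F}}}

\begin{document}

\title{Short Proofs of Stability Theorems for Evolutionary Dynamics in Finite-state Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the evolutionary model of Pedroso, Agazzi, Heemels and Salazar for dynamic games with a continuum of players and finitely many states and policies. Payoffs and revision protocols are Lipschitz, and each policy induces a Markov chain with one recurrent class. We give a short proof that a strict mixed stationary Nash equilibrium is locally asymptotically stable under imitative, separable excess payoff, and pairwise comparison protocols. The proof follows the two marginals of the population state: state transitions cancel from one, and policy revisions cancel from the other. For given payoffs and transition matrices, it yields a single region of attraction for all these protocols and all action rates. We also derive from one inequality both two time-scale theorems of those authors, which assume fast state dynamics and a suitable Lyapunov function for the steady-state game, and we include a direct proof of their instability theorem.
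\end{abstract}

\section{Introduction}

Pedroso, Agazzi, Heemels and Salazar~\cite{PartI} model a large population whose members move between finitely many states and occasionally revise their policies. Let the vector $\mu^c_u$ list, state by state, the mass of players of class $c$ who follow policy $u$. The population obeys the \emph{master equation}
\begin{equation}\label{eq:master}
\begin{split}
\dot\mu^c_u&=R^cQ^c_u\mu^c_u+f^c_u(\mu),\\
f^c_u(\mu)&=\sum_v\big(\rho^c_{vu}\mu^c_v-\rho^c_{uv}\mu^c_u\big),
\end{split}
\end{equation}
where $Q^c_u$ generates the state transitions and $\rho^c_{uv}$ is the rate of switching from $u$ to $v$. The associated solution concept is the mixed stationary Nash equilibrium (MSNE). In~\cite{PartII}, the same authors prove four theorems on stability under~\eqref{eq:master}. Our main purpose is to simplify the proof of their theorem on strict MSNE.

Define the \emph{policy marginal} $x^c_u=\ones^\top\mu^c_u$ and the \emph{state marginal} $\sigma^c=\sum_u\mu^c_u$. Summing~\eqref{eq:master} over states, and then instead over policies, gives
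\begin{align}
\dot x^c_u&=\sum_v\big(x^c_v\rho^c_{vu}-x^c_u\rho^c_{uv}\big),\label{eq:x}\\
\dot\sigma^c&=R^c\sum_uQ^c_u\mu^c_u.\label{eq:sigma}
\end{align}

\begin{mdframed}
A transition does not change a player's policy, and a revision does not change a player's state. Near a strict MSNE, \eqref{eq:x} drains the mass of deviating players, while \eqref{eq:sigma} is a stable linear system forced only by that mass. Together, the two marginals control the distance to the equilibrium.
\end{mdframed}

We prove all four theorems of~\cite{PartII}, keep their numbering, and invoke no result of~\cite{PartI} or~\cite{PartII}. Section~\ref{sec:rest} treats rest points that are not MSNE. Section~\ref{sec:strict} contains the main result, on strict MSNE. Section~\ref{sec:tts} treats sets of MSNE when the state dynamics are fast. Each statement is followed by a comparison with earlier work, and the proofs are in the appendices.

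\subsection{Preliminaries}

There are finitely many classes. Class $c$ has mass $m^c>0$, action rate $R^c>0$, and finite sets of states and policies. Policy $u$ has a column-stochastic transition matrix $\phi^c_u$, and $Q^c_u=\phi^c_u-I$. The population state lies in the polytope
\[
X=\Big\{\mu\ge0:\ \sum\nolimits_u\ones^\top\mu^c_u=m^c\ \text{for all }c\Big\}.
\]
Policy $u$ earns $F^c_u(\mu)$, and its \emph{excess payoff} is
\[
\hat F^c_u=F^c_u-\frac1{m^c}\sum\nolimits_vx^c_vF^c_v.
\]
The switching rates are $\rho^c_{uv}=\rho^c_{uv}(F^c(\mu),x^c)\ge0$. We drop the superscript $c$ when a class is fixed. We write $\|\cdot\|$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean norm, and $\unit_u$ for a coordinate vector.

The following standing assumption of~\cite{PartII} is in force throughout. There, $F$ is a long-run average of smooth rewards, but we need only its regularity.

\begin{assumption}\label{ass}
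The payoff map and the revision protocols are Lipschitz continuous. Each $\phi^c_u$ has exactly one recurrent communicating class.
\end{assumption}

The vector field in~\eqref{eq:master} is Lipschitz, conserves the mass of each class, and is nonnegative in every coordinate at which $\mu$ vanishes. Hence solutions are unique and remain in $X$ for all $t\ge0$. Neighborhoods and stability are understood relative to $X$. About Markov chains we need one classical estimate.

\begin{lemma}\label{lem:mix}
There is $\lambda>0$, depending only on the transition matrices, such that for all $c$, $u$, and $t\ge0$,
\[
\ones^\top\zeta=0\implies\|e^{tQ^c_u}\zeta\|\le2e^{-\lambda t}\|\zeta\|.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mix}.
\end{proof}

In particular, the kernel of $Q^c_u$ is spanned by the stationary distribution $\eta^c_u$. Call a policy \emph{used} if $x^c_u>0$, and \emph{optimal} if it maximizes the payoff within its class. A state $\mu$ is an \emph{MSNE} if every used policy is optimal and $\mu^c_u=x^c_u\eta^c_u$ for all $c,u$.

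We use the following families of protocols; see \cite[Chap.~5]{Sandholm2010} and~\cite{PartI}.
\begin{itemize}
\item \emph{Pairwise comparison:} $\rho_{uv}>0$ if and only if $F_v>F_u$.
\item \emph{Excess payoff:} $\rho_{uv}=\tau_v(\hat F)$, where $\tau\ge0$ is Lipschitz and \emph{acute}, meaning that $p^\top\tau(p)>0$ for every vector $p$ with a positive entry. The protocol is \emph{separable} if each $\tau_v(p)$ depends only on $p_v$.
\item \emph{Imitative:} $\rho_{uv}=x_vr_{uv}(F,x)/m$, where $r\ge0$ is Lipschitz and, for all $k,u,v$, the inequality $F_u\ge F_v$ is equivalent to $r_{ku}-r_{uk}\ge r_{kv}-r_{vk}$. Taking $k=u$ gives
\begin{equation}\label{eq:imit}
F_v>F_u\implies r_{uv}>r_{vu}.
\end{equation}
The protocol is \emph{imitative via comparison} if, in addition, $r_{uv}=0$ whenever $F_v\le F_u$.
\end{itemize}

\section{Rest Points That Are Not MSNE}\label{sec:rest}

Imitation cannot introduce an unused policy, so it can come to rest away from equilibrium. The first theorem says that such rest points are unstable.

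\begin{theorem}\label{th:rest}
Let each class use an imitative via comparison, excess payoff, or pairwise comparison protocol. A rest point of~\eqref{eq:master} that is not an MSNE is not Lyapunov stable, and it is not the limit of any trajectory starting in the relative interior of $X$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

Here we use the same growth-rate argument as~\cite{PartII}. We only replace the appeals to~\cite{PartI} by direct verifications, based on standard properties of excess payoff protocols~\cite{Sandholm2005}.

\section{Strict MSNE}\label{sec:strict}

\begin{definition}
An MSNE is \emph{strict} if every used policy earns strictly more than every other policy of its class.
\end{definition}

At a strict MSNE, each class is thus concentrated on one policy. The next result is \cite[Theorem~2]{PartII}, with uniform constants added.

\begin{theorem}\label{th:strict}
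Let $\mu^\star$ be a strict MSNE, and put $K=4+4/\lambda$. There is $\delta>0$, depending only on $F$ and $\mu^\star$, with the following property. Let each class use an imitative, separable excess payoff, or pairwise comparison protocol, and let the rates $R^c>0$ be arbitrary. If $\|\mu(0)-\mu^\star\|<\delta/K$, then
\begin{equation}\label{eq:stable}
\|\mu(t)-\mu^\star\|\le K\|\mu(0)-\mu^\star\|\qquad\text{for all }t\ge0,
\end{equation}
and $\mu(t)\to\mu^\star$. In particular, $\mu^\star$ is locally asymptotically stable under~\eqref{eq:master}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:strict}.
\end{proof}

\begin{mdframed}
A designer who knows the payoffs and the transition matrices can specify a region of attraction of a strict MSNE without knowing the action rates, or which protocols from the three families the players use.
\end{mdframed}

\begin{remark}
The proof in~\cite{PartII} tracks the block of $\mu$ that belongs to the equilibrium policy. Revisions force this block, and under imitation the forcing can have different signs in different states. That proof therefore bounds the statewise revision flow by a protocol-dependent multiple of the net flow. It then combines a nonsmooth Lyapunov function, Dini derivatives, a contraction estimate, and an extension of LaSalle's principle. Tracking $\sigma^c$ instead removes all these steps, because no revision term appears in~\eqref{eq:sigma}. The protocols enter only through the sign of the net flow.
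\end{remark}

\begin{remark}
For strict equilibria of static games, see Sandholm~\cite{Sandholm2014}. Neumann~\cite[Theorem~4.2]{Neumann} proves local convergence for a myopic adjustment process in finite-state mean field games. In that process all players adopt the unique best policy at once, so the state distribution solves an unforced linear equation near the equilibrium. Our argument adds the forcing caused by players who have not yet switched. Its cascade structure is familiar from reduction theorems~\cite{SeibertFlorio,ElHawwary}, although we do not apply one.
\end{remark}

\section{Two Time-scale Stability}\label{sec:tts}

Fix the payoff map, the transition matrices, and arbitrary Lipschitz protocols. Let the action rates vary, and put $\epsilon=1/\min_cR^c$. This is the time-scale parameter of~\cite{PartII}, where the largest revision rate is normalized to one.

Define linear maps by $\Sigma\mu=x$ and $(Hx)^c_u=x^c_u\eta^c_u$, and let $D=\Sigma X$. The \emph{steady-state game} is $\mathcal F(x)=F(Hx)$, and its evolutionary dynamics form the \emph{reduced model}
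\begin{equation}\label{eq:reduced}
\dot x=\Sigma f(Hx),\qquad x\in D.
\end{equation}
Let $\MF$ be a nonempty closed set of Nash equilibria of $\mathcal F$. Then $\M=H\MF$ is a compact set of MSNE. Write $d(x)$ for the Euclidean distance from $x$ to $\MF$, and $d_\M(\mu)$ for that from $\mu$ to $\M$.

\begin{definition}
Let $\bar D\subseteq D$ contain a neighborhood of $\MF$ in $D$. A continuously differentiable $V:\bar D\to\R$ is a \emph{strict Lyapunov function} for~\eqref{eq:reduced} if $V$ vanishes on $\MF$, and both $V$ and its rate of decrease
\[
w(x)=-\nabla V(x)^\top\Sigma f(Hx)
\]
are nonnegative on $\bar D$ and positive on $\bar D\setminus\MF$.
\end{definition}

\begin{theorem}\label{th:exact}
Suppose that $f$ vanishes on $\M$, and that~\eqref{eq:reduced} has a strict Lyapunov function satisfying
\[
w\ge\gamma_1d^2,\qquad|\nabla V|\le\gamma_2d\qquad\text{on }\bar D
\]
for some $\gamma_1,\gamma_2>0$. Then there is $\epsilon^\star>0$ such that $\M$ is locally asymptotically stable under~\eqref{eq:master} whenever $\epsilon<\epsilon^\star$. If $\bar D=D$, the asymptotic stability is global.
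\end{theorem}
\begin{proof}
See Appendix~\ref{app:tts}.
\end{proof}

Without the two bounds and the condition on $f$, trajectories still approach $\M$ up to any prescribed tolerance, provided that $\epsilon$ is small enough.

\begin{theorem}\label{th:practical}
Suppose that~\eqref{eq:reduced} has a strict Lyapunov function. Then $\M$ has a neighborhood $\Omega$, equal to $X$ if $\bar D=D$, with the following property. For every $B>0$ there are $\epsilon^\star,T>0$ such that, whenever $\epsilon<\epsilon^\star$, the solutions of~\eqref{eq:master} satisfy
\[
\mu(0)\in\Omega\implies d_\M(\mu(t))\le B\quad\text{for all }t\ge T.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tts}.
\end{proof}

Since $\M$ is compact, $\Omega$ contains $\{d_\M\le B_0\}$ for some $B_0>0$. Thus Theorems~\ref{th:exact} and~\ref{th:practical} contain both the local and the global parts of \cite[Theorems~3 and~4]{PartII}.

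\begin{remark}
In~\cite{PartII}, these results are proved separately, after a change of basis. The first uses a weighted composite Lyapunov function. The second uses an ultimate bound on the fast variable, followed by an input-to-state stability argument with comparison functions. We work directly with $z=\mu-Hx$ and read both results from the single inequality~\eqref{eq:key}. Adding Lyapunov functions for the slow and fast systems is the method of Saberi and Khalil~\cite{SaberiKhalil}, and the compactness argument between two level sets is standard in semiglobal practical stabilization~\cite{TeelPraly}. The saving here comes from using one function and one estimate for both theorems.
\end{remark}

\section{Conclusion}

Under Assumption~\ref{ass} and the three protocol families of Theorem~\ref{th:strict}, stability of a strict MSNE follows from a sign check on the policy marginal and variation of constants for the state marginal. For a given game, the resulting region of attraction does not depend on the protocols or the action rates. When the state dynamics are fast and the reduced model has a strict Lyapunov function, one inequality gives approximate convergence, and it gives asymptotic stability under the additional hypotheses of Theorem~\ref{th:exact}.

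\appendices

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

This is Doeblin's argument. Fix a class and a policy. The matrices $e^{tQ}=e^{-t}\sum_kt^k\phi^k/k!$ are column-stochastic, so they preserve zero sums and do not increase $\|\cdot\|$. A recurrent state can be reached from every state, so its row in $e^Q$ is positive. Choose $\lambda\in(0,\frac12]$ below all entries of this row, with the same $\lambda$ for the finitely many classes and policies.

Subtracting $\lambda$ from each entry of the row does not change the action of $e^Q$ on zero-sum vectors. It leaves a nonnegative matrix with column sums $1-\lambda$. Hence, if $\ones^\top\zeta=0$,
\[
\|e^{tQ}\zeta\|\le(1-\lambda)^{\lfloor t\rfloor}\|\zeta\|\le2e^{-\lambda t}\|\zeta\|.
\]

\section{Proof of Theorem~\ref{th:rest}}\label{app:rest}

Let $\mu^\star$ be a rest point that is not an MSNE. We first show that some used policy is not optimal at $\mu^\star$.

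Suppose otherwise, and let $u$ be used. We claim that $\rho_{uv}=0$ for all $v\ne u$. For the two comparison families this holds by definition. For an excess payoff protocol we have $\hat F\le0$ and $\hat F_u=0$. Acuteness at $p=\hat F+t^2\unit_u-t\unit_v$, with $t>0$, gives $t^2\tau_u(p)-t\tau_v(p)>0$. Dividing by $t$ and letting $t\downarrow0$ yields $\tau_v(\hat F)=0$, as claimed. Thus $f(\mu^\star)=0$, and~\eqref{eq:master} gives $Q^c_u\mu^{\star c}_u=0$ for all $c,u$. So $\mu^\star$ is an MSNE, a contradiction.

Fix a class that has a used nonoptimal policy $k$, and let $v$ be optimal in that class. Then $\hat F_v>0$. Under an excess payoff protocol, \eqref{eq:x} would give $\hat F^\top\dot x=m\hat F^\top\tau(\hat F)>0$ at $\mu^\star$. Under pairwise comparison it would give $\dot x_v\ge x_k\rho_{kv}>0$. Both are impossible at a rest point, so the class imitates via comparison. Consequently, along every trajectory,
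\[
\dot x_v=x_vG(\mu),\qquad G=\frac1m\sum\nolimits_ux_u(r_{uv}-r_{vu}).
\]
At $\mu^\star$ all $r_{vu}$ vanish, and $r_{kv}>0$ by~\eqref{eq:imit}. So $G$ is bounded below by a positive constant on some neighborhood of $\mu^\star$.

If $x_v(0)>0$, the trajectory cannot remain in this neighborhood from any time onward, because $x_v(t)=x_v(0)\exp\int_0^tG$ would be unbounded. Every interior initial state has $x_v(0)>0$, and such states lie arbitrarily close to $\mu^\star$. Both assertions follow.

\section{Proof of Theorem~\ref{th:strict}}\label{app:strict}

In each class, let $j$ denote the policy used at $\mu^\star$. Every other policy has negative excess payoff at $\mu^\star$. Choose $\delta>0$ so that this remains true, in all classes, on
\[
N=\{\mu\in X:\|\mu-\mu^\star\|\le\delta\}.
\]
Fix a class, and define the deviating mass and the error of the state marginal by
\[
y=\sum\nolimits_{v\ne j}x_v,\qquad\xi=\sigma-m\eta_j.
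\]
Since $\xi=\sum_u(\mu_u-\mu^\star_u)$ and $\mu_j-\mu^\star_j=\xi-\sum_{v\ne j}\mu_v$,
\begin{equation}\label{eq:norm}
\max\{y,\|\xi\|\}\le\|\mu^c-\mu^{\star c}\|\le\|\xi\|+2y.
\end{equation}

\emph{Step 1: On $N$ we have $\dot y\le0$, with strict inequality if $y>0$.}
Since $\sum_ux_u\hat F_u=0$, we have $x_j>0$ and $\hat F_j\ge0>\hat F_v$ on $N$ for all $v\ne j$, and $\hat F_j>0$ if $y>0$. By~\eqref{eq:x},
\[
-\dot y=\sum\nolimits_{v\ne j}(x_v\rho_{vj}-x_j\rho_{jv}).
\]
It suffices to write each summand as $x_va_v$, with $a_v>0$ whenever $y>0$.
\begin{itemize}
\item For pairwise comparison, $\rho_{jv}=0$ and $a_v=\rho_{vj}>0$.
\item For imitation, $a_v=x_j(r_{vj}-r_{jv})/m>0$ by~\eqref{eq:imit}.
\item For a separable excess payoff protocol, acuteness at $\hat F_v\unit_v+t\unit_j$ gives $\hat F_v\tau_v(\hat F_v)+t\tau_j(t)>0$ for $t>0$. Letting $t\downarrow0$ shows that $\rho_{jv}=\tau_v(\hat F_v)=0$. So $a_v=\tau_j(\hat F_j)$, which is positive when $y>0$ by acuteness at $\hat F_j\unit_j$.
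\end{itemize}

\emph{Step 2: The deviating mass controls the state marginal.}
By~\eqref{eq:sigma} and $Q_j\eta_j=0$,
\[
\dot\xi=RQ_j\xi+Rb,\qquad b=\sum\nolimits_{v\ne j}(\phi_v-\phi_j)\mu_v.
\]
Both $\xi$ and $b$ have zero sum, and $\|b\|\le2y$. Variation of constants and Lemma~\ref{lem:mix} give
\begin{equation}\label{eq:duhamel}
\|\xi(t)\|\le2e^{-\lambda Rt}\|\xi(0)\|+4R\!\int_0^t\!e^{-\lambda Rs}y(t-s)\,ds.
\end{equation}

\emph{Step 3: Stability and convergence.}
As long as the trajectory has stayed in $N$, Step~1 gives $y(t)\le y(0)$. Then~\eqref{eq:norm} and~\eqref{eq:duhamel} yield
\begin{align*}
\|\mu^c(t)-\mu^{\star c}\|&\le2\|\xi(0)\|+(4/\lambda+2)\,y(0)\\
&\le K\|\mu^c(0)-\mu^{\star c}\|.
\end{align*}
Summing over classes gives the bound in~\eqref{eq:stable}. If $\|\mu(0)-\mu^\star\|<\delta/K$, there is therefore no first time at which $\|\mu(t)-\mu^\star\|=\delta$. So the trajectory stays in $N$, and~\eqref{eq:stable} holds for all $t\ge0$.

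In each class, $y(t)$ now decreases to a limit $y_\infty$. If $y_\infty>0$, then $\dot y$ is a continuous negative function of $\mu$ on the compact set $N\cap\{y\ge y_\infty\}$. It is then bounded away from zero along the trajectory, which contradicts $y\ge0$. Hence $y(t)\to0$. Dominated convergence in~\eqref{eq:duhamel} gives $\xi(t)\to0$, and~\eqref{eq:norm} gives $\mu(t)\to\mu^\star$.

\section{Proof of Theorems~\ref{th:exact} and~\ref{th:practical}}\label{app:tts}

\emph{Step 1: One inequality.}
Each block of $z=\mu-Hx$ has zero sum, and
\[
\dot x=\Sigma f(\mu),\qquad\dot z=\big(R^cQ^c_uz^c_u\big)_{c,u}+(I-H\Sigma)f(\mu).
\]
By Lemma~\ref{lem:mix},
\[
W(z)=\sum_{c,u}\int_0^\infty|e^{sQ^c_u}z^c_u|^2\,ds
\]
is a positive definite quadratic form on vectors with zero-sum blocks. By the fundamental theorem of calculus, the derivative of its $(c,u)$ term in the direction $Q^c_uz^c_u$ is $-|z^c_u|^2$. For $x\in\bar D$, put
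\begin{gather*}
\nu=V(x)+W(z),\qquad E=w(x)+|z|^2,\\
g=|\nabla V(x)|+|f(Hx)|.
\end{gather*}
We have $R^c\ge1/\epsilon$, and both $|f(\mu)-f(Hx)|$ and $|\nabla W(z)|$ are at most a constant times $|z|$. So there is $L>0$, independent of the action rates, such that
\[
\dot\nu\le-w-|z|^2/\epsilon+L|z|(g+|z|).
\]
Since $2L|z|g\le|z|^2/\epsilon+\epsilon L^2g^2$, for $\epsilon\le\epsilon_0:=1/(2L+2)$ we obtain
\begin{equation}\label{eq:key}
\dot\nu\le-E+\tfrac12\epsilon L^2g^2.
\end{equation}

\emph{Step 2: Sublevel sets.}
Choose $\delta>0$ with $\{x\in D:d(x)\le\delta\}\subseteq\bar D$, and then $\ell>0$ with $V>\ell$ on $\{d=\delta\}$. If $\bar D=D$, take $\delta>\operatorname{diam}D$ and $\ell>\max_X\nu$. For $0<h\le\ell$, let
\[
\Omega_h=\{\mu\in X:d(x)\le\delta,\ \nu(\mu)\le h\},\qquad\Omega=\Omega_\ell.
\]
These sets are nested compact neighborhoods of $\M$ with intersection $\M$. Hence every neighborhood of $\M$ contains one of them. In the global case, $\Omega=X$.

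The compact set $A_h=\Omega\cap\{\nu\ge h\}$ is disjoint from $\M$, so $E\ge2\kappa_h$ on $A_h$ for some $\kappa_h>0$. Suppose that
\begin{equation}\label{eq:small}
\epsilon\le\epsilon_0\qquad\text{and}\qquad\epsilon L^2g^2\le E\ \text{ on }A_h.
\end{equation}
Then~\eqref{eq:key} gives $\dot\nu\le-\kappa_h$ on $A_h$. Since $d<\delta$ on $\Omega$, a trajectory could leave $\Omega_h$ or $\Omega$ only through a point where $\nu=h$ or $\nu=\ell$, and $\dot\nu<0$ at these points. Thus both sets are positively invariant, and every trajectory starting in $\Omega$ lies in $\Omega_h$ for all $t\ge\ell/\kappa_h$.

\emph{Step 3: The two theorems.}
For Theorem~\ref{th:practical}, choose $h$ with $\Omega_h\subseteq\{d_\M\le B\}$. As $g$ is bounded on $\Omega$ and $E\ge2\kappa_h$ on $A_h$, condition~\eqref{eq:small} holds for all sufficiently small $\epsilon$. Take $T=\ell/\kappa_h$.

For Theorem~\ref{th:exact}, the Lipschitz map $x\mapsto f(Hx)$ vanishes on $\MF$, so $g\le\gamma d$ for some $\gamma>0$. Also $E\ge\gamma_1d^2$. Hence, for
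\[
\epsilon<\epsilon^\star:=\min\{\epsilon_0,\ \gamma_1/(L\gamma)^2\},
\]
condition~\eqref{eq:small} holds for every $h$ at once. The invariance of all the sets $\Omega_h$ gives Lyapunov stability of $\M$. Every trajectory starting in $\Omega$ eventually stays in each $\Omega_h$, so it converges to $\M$.

\end{document}
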